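# How far can time weighting improve a functional association test?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The association test of Reimherr and Nicolae (2014) integrates a pointwise sum of squares over time. They asked whether periods of strong dependence should receive less weight. We answer this for Gaussian errors with a known continuous covariance and positive variance. A test is judged by the number of subjects it needs to detect every effect of $K$ covariates having a given $L^p$ size. For $-K<p\le2$ we construct time weights that are minimax among all tests, up to a factor depending only on $p$ and $K$, for every such covariance and every level $\alpha\le0.05$. For $p<2$, the unweighted and variance-standardized tests can lose an arbitrarily large factor.

We then ask how much any other test can gain over the best time weighting. As $\alpha\to0$, the largest gain over all covariances converges to $\kappa=[\mathrm E(\chi^2_K/K)^{p/2}]^{-2/p}$, unless $K=1$ and $0<p<2$. In that case its limit points lie between $\kappa$ and $1.06\kappa$. For one covariate and $p=1$, $\kappa$ is the little Grothendieck constant $\pi/2$. Outside the range $-K<p\le2$ the gain can be infinite.

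*Key words:* functional linear model, genome wide association study, minimax testing, Grothendieck inequality, Bingham distribution.

## 1. Introduction

### 1.1. A question from an asthma study

Reimherr and Nicolae (2014) searched about 670,000 single nucleotide polymorphisms (SNPs) for an effect on the lung function curves of 540 children with asthma. Tests based on principal components were unstable in so large a search, and they used the reduction in the sum of squared $L^2$ norms instead.

That statistic treats all times alike. In their discussion, the authors note that one can standardize the variance at each time, but leave open how to use the covariance between times. They suggest giving less weight to regions of high dependence. We ask when this helps, which weights to use, and how much is still lost by not using principal components.

### 1.2. Time weighted tests

Consider the functional linear model
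$$Y_n(t)=\mathbf X_{1,n}^T\boldsymbol\beta_1(t)+\mathbf X_{2,n}^T\boldsymbol\beta_2(t)+\varepsilon_n(t),\qquad t\in[0,1],\quad n=1,\dots,N,$$
in which the $K$ coordinates of $\boldsymbol\beta_2$ are to be tested. The design is fixed and has full rank. The errors are i.i.d. Gaussian with known covariance function $C$.

Let $\tilde{\mathbf X}$ be the residual of $\mathbf X_2$ after regression on $\mathbf X_1$, and let $\Sigma=\tilde{\mathbf X}^T\tilde{\mathbf X}/N$. Then
$$Z(t)=(N\Sigma)^{-1/2}\tilde{\mathbf X}^T\mathbf Y(t)=\theta(t)+\varepsilon(t),\qquad \theta=\sqrt N\,\Sigma^{1/2}\boldsymbol\beta_2,$$
where $\varepsilon$ has $K$ independent coordinates with covariance $C$. If $\boldsymbol\beta_1$ is chosen so that $\mathbf Y$ has mean $\tilde{\mathbf X}\boldsymbol\beta_2$, the rest of the data is independent of $Z$ and its law is free of $\theta$. A lower bound for randomized tests based on $Z$ therefore holds for all tests.

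For a continuous weight $w>0$, define
$$\Lambda_w=\int w(t)|Z(t)|^2\,dt .$$
The original statistic has $w=1$, and the standardized statistic has $w(t)=1/C(t,t)$.

We measure an effect by
$$M_p(\theta)=\Big(\int|\theta(t)|^p\,dt\Big)^{1/p},\qquad M_0(\theta)=\exp\int\log|\theta(t)|\,dt .$$
For $p\le0$, the value is zero when the integral diverges. For one SNP, $M_1$ is proportional to the area between the mean curves of adjacent genotypes. Smaller values of $p$ favor effects that persist throughout the study.

Call $\theta$ *missed* by a test $\phi$ if the power at $\theta$ is below 80%, and put
$$R(\phi)=\sup\{M_p(\theta)^2:\theta\text{ is missed by }\phi\}.$$
Since $\theta$ is proportional to $\sqrt N$, ratios of $R$ are ratios of required sample sizes. We write

- $R(w)$ for the value attained by the exact level $\alpha$ test based on $\Lambda_w$;
- $R_{\rm wt}$ for the infimum of $R(w)$ over all weights;
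- $R_{\rm opt}$ for the infimum of $R(\phi)$ over all tests of level $\alpha$.

Our subject is the ratio $R_{\rm wt}/R_{\rm opt}$.

### 1.3. Related methodologies

The $L^2$ test was studied by Zhang and Chen (2007), and a standardized version by Zhang and Liang (2014). Weighting a quadratic statistic for efficiency is an old idea in goodness of fit testing [Gregory (1980)]. In genetics, Speed et al. (2012) use squared correlations to downweight redundant SNPs.

Minimax testing of a Gaussian mean is best understood for independent coordinates [Ingster and Suslina (2003), Laurent, Loubes and Marteau (2012)]. For $p=2$ one can diagonalize the covariance, so the rate is known in general; see also Blanchard and Fermanian (2021). For $p\ne2$, diagonalization changes the alternative.

The closest result we know is that of Chhor, Mukherjee and Sen (2022). They find the $\ell_p$ rates for $p\ge1$, with sparsity, for every *diagonal* covariance, up to constants depending on the error probability. Kotekal and Gao (2021) treat particular correlation structures in the Euclidean norm. We do not consider sparsity, but we allow arbitrary dependence, track the level, and obtain constants. Our use of least favorable priors follows this literature.

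The constants are familiar from semidefinite optimization. The value $\pi/2$ is due to Grothendieck (1953); see also Nesterov (1998). Its rank $K$ version appears in Briët, de Oliveira Filho and Vallentin (2010), the geometric mean version in Yuan and Parrilo (2021), and constants for power means in Peregudin (2026). Our extremal example adapts the usual spherical example from that subject. With $C$ fixed and $\alpha\to0$, our lower bound is essentially a rounding inequality of this type. Making it uniform in $C$ needs a different construction, described in Section 3.

### 1.4. Overview

Section 2 constructs the weights, and Section 3 compares the resulting test with all others. Section 4 gives two examples, and Section 5 discusses what remains open. The theorems are stated in Appendix A and proved in Appendix B.

## 2. Methodology

Write $C(s,t)=\langle u_s,u_t\rangle$, where the vectors $u_t$ have dense span in a Hilbert space. This representation is unique up to isometry, and $t\mapsto u_t$ is continuous. Set
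$$\ell=\log(1/\alpha),\qquad \psi(y)=y-\log(1+y),\qquad S_w=\int w(t)\,u_t\otimes u_t\,dt .$$

### Single predictor

Consider a random effect $\theta(t)=\langle u_t,y\rangle$, where $y$ is centered Gaussian with covariance operator $\Gamma$. Its variance at time $t$ is
$$h_\Gamma(t)=\langle u_t,\Gamma u_t\rangle .$$
If $\Gamma$ has eigenvalues $\gamma_i$, the data have Kullback–Leibler divergence $\frac12\sum\psi(\gamma_i)$ from the null. We choose $\Gamma$ to make $M_{p/2}(h_\Gamma)$ as large as possible while keeping this divergence at most $\ell$. For $p\le2$ this is a convex program.

If $h$ is the resulting variance profile, our weight is
$$w(t)\propto h(t)^{p/2-1}.$$
By Theorem 1, with the appropriate scaling of $w$,
$$h(t)=\int C(t,s)^2w(s)\,ds+\iint C(t,s)w(s)C(s,s')w(s')C(s',t)\,ds\,ds'+\cdots .$$
Each term is nonnegative. The first measures how strongly time $t$ is tied to the other weighted times. For $p<2$ the weight decreases in $h$, which is the downweighting that Reimherr and Nicolae anticipated.

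For $p=2$ the weight is constant. For $p=0$, multiplying the curves by a positive continuous function $a(t)$ divides the weight by $a(t)^2$, so standardization is automatic.

### Multiple predictors

With $K$ covariates we use $K$ independent copies of the random effect. Define
$$D(\Gamma)=\frac K2\sum_i\psi(\gamma_i),\qquad V=\sup\{K\,M_{p/2}(h_\Gamma):D(\Gamma)\le\ell\},\tag{1}$$
where $\Gamma$ ranges over nonnegative Hilbert–Schmidt operators. The weight is formed as before.

Theorem 2 shows that, for $-K<p\le2$ and $\alpha\le0.05$,
$$c(p,K)\,V\le R_{\rm opt}\le R(w)\le(1+8\ell^{-1/2})\,V .$$
At a fixed level the rate has a simpler form. For example, when $p=1$,
$$R_{\rm opt}\asymp\inf_{w}\ \Big(\int\frac1w\Big)\Big(\iint C(s,t)^2w(s)w(t)\,ds\,dt\Big)^{1/2},$$
with constants depending only on $\alpha$ and $K$. In particular, the signs of the correlations do not affect the rate.

No number of components has to be chosen. For a fixed $w$, the curves $\sqrt w\,Y_n$ satisfy a linear model of the original form. Theorem 4 of Reimherr and Nicolae (2014) therefore gives the limiting null distribution of $\Lambda_w$ under their assumptions, without normality.

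## 3. A unified comparison

The tests competing in $R_{\rm opt}$ may use the true principal components with any weights, or any nonlinear function of the data. For $-K<p\le2$, their advantage is governed by
$$\kappa(p,K)=\big[\mathrm E(\chi_K^2/K)^{p/2}\big]^{-2/p},\qquad \kappa(0,K)=\exp\{-\mathrm E\log(\chi_K^2/K)\}.$$
Theorems 3 and 4 give
$$\lim_{\alpha\to0}\ \sup_C\ \frac{R_{\rm wt}}{R_{\rm opt}}=\kappa(p,K)\tag{2}$$
whenever $K\ge2$, $p\le0$ or $p=2$.

For $K=1$ and $0<p<2$ we prove slightly less. The limit points in (2) lie in $[\kappa,1.06\kappa]$. The exact constant is still $\kappa$ if the upper limit is taken before the supremum.

| Effect size | $\kappa$ for one SNP ($K=1$) | $\kappa$ for a SNP by three-arm interaction ($K=2$) |
|---|---|---|
| $p=2$ | $1$ | $1$ |
| $p=1$ | $\pi/2\approx1.57$ | $4/\pi\approx1.27$ |
| $p=0$ | $\approx3.56$ | $\approx1.78$ |

The first row says that, against $L^2$ alternatives, the original test cannot be improved to first order at small levels.

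The order of the limit and supremum in (2) matters. The Bonferroni level in the asthma study has $\ell\approx16$, and each child made 16 visits. An approximation in which $\ell$ dwarfs the dimension of the noise is not suited to such data.

Uniformity is also the main difficulty. Large eigenvalues of $\Gamma$ contribute linearly to $D$, while small ones contribute quadratically. A Gaussian effect has a fluctuating norm in the large directions, and rescaling it disturbs the balance between the two parts. For $K\ge2$ we replace that part by a random matrix with *constant* norm and the same covariance. Lemma 1 shows that this can be done without decreasing any pointwise power mean of order at most two.

## 4. Examples

**Weighting can be essential.** Let
$$C(s,t)=\exp\{-m\,|(s-f)_+-(t-f)_+|\}.\tag{3}$$
The noise is constant on $[0,f]$ and, for large $m$, decorrelates quickly afterward. Its variance is one, so standardization does nothing. For small $f$ and large $m$, the unweighted test has $R(1)$ at least of order $f$. For $1\le p<2$, our weights give $R(w)$ at most of order $f^{2/p}$. A short period of strong dependence can thus cost the original test an arbitrarily large factor.

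**Weighting cannot do everything.** Let $t\mapsto u_t$ be a continuous map that carries Lebesgue measure to the uniform distribution on the unit sphere of $\mathbb R^d$. To obtain one, follow Hilbert's measure preserving curve onto $[0,1]^{d-1}$ by the quantile functions of the spherical angles. Put
$$C_d(s,t)=\langle u_s,u_t\rangle.\tag{4}$$
This covariance has rank $d$. A test that knows the principal components detects every effect outside their span. Effects inside the span have nearly Gaussian values over time, which makes $M_p$ smaller than $M_2$ for $p<2$. A time weighted test must also guard against constant effects, for which $M_p=M_2$. This difference produces $\kappa$.

## 5. Discussion

Whether dependent periods should be downweighted depends on how effects are measured. For $p=2$ there is no first order minimax gain at small levels. For $-K<p<2$ the gain can be unlimited, and time weights capture all of it apart from a bounded factor. These are statements about the hardest effects of a given size. Another test may do much better against a particular effect.

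We have not removed the factor 1.06 for $K=1$ and $0<p<2$. A version of Lemma 1 for $K=1$ would do so, but our proof uses log-concavity of the $\chi^2_K$ density. We have also treated $C$ as known. This strengthens the lower bounds, but leaves the estimation of the weights open. Theorem 2(i) bounds the cost of using inaccurate weights, such as those from a pilot study.

## Appendix A: Theoretical results

**Assumption 1.** We observe $Z=\theta+\varepsilon$ in $L^2([0,1];\mathbb R^K)$. The coordinates of $\varepsilon$ are independent centered Gaussian processes. Their common covariance $C$ is known and continuous, with $C(t,t)>0$ for all $t$. The level satisfies $0<\alpha\le0.05$.

All results below are under Assumption 1. The integer $K\ge1$ and the real number $p$ are fixed.

**Theorem 1.** *Let $p\le2$. The supremum in (1) is attained at an operator $\Gamma$ with $D(\Gamma)=\ell$. The function $h=h_\Gamma$ is continuous and positive, and a constant multiple $w$ of $h^{p/2-1}$ satisfies*
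$$\|S_w\|<1,\qquad \Gamma=S_w(I-S_w)^{-1}.$$

From now on, $\Gamma$, $h$ and $w$ denote these objects.

**Theorem 2.** *Let $p\le2$.*

*(i) For any weight $w'$, with $\Delta=\max(w'/w)/\min(w'/w)$,*
$$R(w')\le\Delta(1+8\ell^{-1/2})V.$$

*(ii) If $p>-K$, then $R_{\rm opt}\ge c(p,K)V$ for a constant $c(p,K)>0$.*

*(iii) If $p<2$, then $V/\mathcal A$ lies between two positive constants depending only on $\alpha$ and $K$, where*
$$\mathcal A=\inf_{w'}\ M_{p/(2-p)}(1/w')\Big(\iint C(s,t)^2w'(s)w'(t)\,ds\,dt\Big)^{1/2}.$$
*This infimum is over measurable $w'$ bounded away from zero and infinity.*

**Theorem 3.** *(i) Let $-K<p\le2$. If $K\ge2$, $p\le0$ or $p=2$, then*
$$\limsup_{\alpha\to0}\ \sup_C\ V/R_{\rm opt}\le\kappa(p,K).$$
*If $K=1$ and $0<p<2$, the same holds with $1.06\,\kappa(p,1)$ on the right, and $\limsup_{\alpha\to0}V/R_{\rm opt}\le\kappa(p,1)$ for each fixed $C$.*

*(ii) For every $p\le2$, both $R(w)/V$ and $R_{\rm wt}/V$ tend to one as $\alpha\to0$, uniformly in $C$.*

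**Theorem 4.** *(i) If $-K<p\le2$ and $d>K$, the covariance (4) satisfies*
$$\liminf_{\alpha\to0}\ R_{\rm wt}/R_{\rm opt}\ge\kappa(p,K)/\kappa(p,d).$$
*The right side tends to $\kappa(p,K)$ as $d\to\infty$.*

*(ii) If $p\le-K$ or $p>2$, some covariance has $R_{\rm wt}/R_{\rm opt}=\infty$ for all small $\alpha$.*

*(iii) If $p<2$ and $\alpha$ is fixed, then $R(1)/R(w)$ is unbounded over the covariances (3).*

## Appendix B: Proofs

Put $r=p/2$ and $g(y)=(y^r-1)/r$, with $g=\log$ when $r=0$. For $r\le1$, $g$ is increasing and concave, and $g(y)\le y-1$. For a nonnegative random variable $U$, write $M_r(U)=g^{-1}(\mathrm Eg(U))$ for its power mean. Since $\psi'(y)=y/(1+y)$,
$$\frac{y^2}{2(1+y)}\le\psi(y)\le\frac{y^2}{1+y},\qquad y\ge0.\tag{5}$$

**Proof of Theorem 1.** By Jensen's inequality, $\sum\psi(\gamma_i)$ is the supremum of $\sum\psi(\langle e_i,\Gamma e_i\rangle)$ over finite orthonormal families. The feasible set in (1) is therefore convex and weakly closed. By (5) it is bounded in Hilbert–Schmidt norm, so it is weakly compact.

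The map $\Gamma\mapsto\int g(h_\Gamma)$ is weakly upper semicontinuous on this set, by Fatou's lemma. Hence a maximizer $\Gamma$ exists. A small multiple $\Gamma_0$ of $S_1$ is feasible, and $h_{\Gamma_0}(t)\propto\int C(s,t)^2ds$ is bounded away from zero. The maximum is thus finite.

Move from $\Gamma$ toward a feasible $\Gamma'$. The difference quotients of $g(h)$ increase as the step decreases to zero. At step $1/2$ they are bounded below by the integrable function $2\{g(h/2)-g(h)\}$. Monotone convergence gives
$$\int\omega\,h_{\Gamma'}\le\int h^r<\infty,\qquad\text{where }\omega=h^{r-1}.$$
Taking $\Gamma'=\Gamma_0$ shows that $\omega$ is integrable. The display then says that $\Gamma$ maximizes $\operatorname{tr}(S_\omega\Gamma')$ over the feasible set.

The operator $S_\omega$ is nonzero and of trace class. By continuity, there is a multiple $w$ of $\omega$ such that $S=S_w$ has norm below one and $\Gamma^*=S(I-S)^{-1}$ has $D(\Gamma^*)=\ell$. Let $(s_i,e_i)$ be a complete eigensystem of $S$, and put $\Gamma_{ii}=\langle e_i,\Gamma e_i\rangle$. The function $s_iy-\psi(y)$ has its unique maximum on $[0,\infty)$ at $s_i/(1-s_i)$. Therefore
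$$\operatorname{tr}(S\Gamma)-\tfrac2KD(\Gamma)\le\sum_i\{s_i\Gamma_{ii}-\psi(\Gamma_{ii})\}\le\operatorname{tr}(S\Gamma^*)-\tfrac2K\ell .$$
Since $\operatorname{tr}(S\Gamma)\ge\operatorname{tr}(S\Gamma^*)$ and $D(\Gamma)\le\ell$, both inequalities are equalities. By strict convexity of $\psi$, the first makes each $e_i$ an eigenvector of $\Gamma$. The second then gives $\Gamma=\Gamma^*$.

Finally, $h$ is continuous and $h(t)\ge\langle u_t,Su_t\rangle=\int C(s,t)^2w(s)\,ds>0$. ∎

We record some consequences. The operator $\Gamma$ is of trace class, with eigenpairs $(\gamma_i,e_i)$, and $s_i=\gamma_i/(1+\gamma_i)$. By (5),
$$Q:=K\int wh=K\sum_i\frac{\gamma_i^2}{1+\gamma_i}\in[2\ell,4\ell].\tag{6}$$
Let $\mu$ be the probability measure with density $Kwh/Q$, which is proportional to $h^r$. For any effect $\theta$, put $\zeta=\theta/\sqrt{Kh}$. Writing $M_p(\cdot\,;\mu)$ for the power mean under $\mu$, we have
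$$M_p(\theta)^2=V\,M_p(\zeta;\mu)^2,\qquad\int w|\theta|^2=Q\,M_2(\zeta;\mu)^2.\tag{7}$$

If $\theta_k(t)=\langle u_t,y_k\rangle$, we can represent the data as
$$Z_k(t)=\sum_iW_{ik}\langle u_t,e_i\rangle,\qquad W_{ik}\sim N(\langle y_k,e_i\rangle,1)\ \text{ independently}.$$
In the lower bounds we allow the test to see the array $W$.

**Proof of Theorem 2.** (i) Scale $w'$ so that $w/\Delta\le w'\le w$. The ordered eigenvalues of $S_{w'}$ then satisfy $s_i'\le s_i$. Under the null, $\Lambda_{w'}$ is distributed as $\sum s_i'\chi_i^2(K)$. Hence
$$\log\mathrm E_0\exp\{(\Lambda_{w'}-\mathrm E_0\Lambda_{w'})/2\}\le\frac K2\sum_i\{-\log(1-s_i)-s_i\}=\frac Q2-\ell .$$
By Markov's inequality, the critical value is at most $\mathrm E_0\Lambda_{w'}+Q$.

If $m=\int w'|\theta|^2$, then
$$\mathrm E_\theta\Lambda_{w'}=\mathrm E_0\Lambda_{w'}+m,\qquad \operatorname{Var}_\theta\Lambda_{w'}\le2K\sum_i s_i^2+4m\|S_{w'}\|\le2Q+4m.\tag{8}$$
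Let $\delta=8\ell^{-1/2}$ and suppose that $M_p(\theta)^2\ge\Delta(1+\delta)V$. Since $M_p\le M_2$, (7) gives $m\ge(1+\delta)Q$. By Chebyshev's inequality and (6), the probability of acceptance is at most $(3+2\delta)/(\ell\delta^2)$. This is below $0.2$ because $\ell\ge\log20$.

(ii) Take $\theta_k(t)=\langle u_t,y_k\rangle$ with independent $y_k\sim N(0,\Gamma/8)$. The resulting law of $W$ has divergence $D(\Gamma/8)\le\ell/8$ from the null. If a level $\alpha$ test has average power $P$, the data processing inequality gives $P\ell-\log2\le\ell/8$. Thus $P<0.4$.

Let $q=\max(-p,1/2)$, so that $0<q<K$. At each time, $|\zeta(t)|^2\sim\chi^2_K/(8K)$. Markov's inequality for $\int|\zeta|^{-q}d\mu$ shows that, with probability at least $1/2$,
$$M_p(\zeta;\mu)^2\ge M_{-q}(\zeta;\mu)^2\ge\frac{4^{-1/q}}{8\,\kappa(-q,K)}=:c(p,K).$$
Some effect in this event is missed, since otherwise $P\ge0.4$. Now apply (7).

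(iii) Hölder's inequality gives
$$M_r(h)\le M_{r/(1-r)}(1/w')\int w'h,$$
with equality for $w'=w$. Also $\int w'h\le\|\Gamma\|_{\rm HS}\|S_{w'}\|_{\rm HS}$, and $\|S_{w'}\|_{\rm HS}^2$ is the double integral in $\mathcal A$. Hence $V\le K\|\Gamma\|_{\rm HS}\,\mathcal A$, and (6) bounds $\|\Gamma\|_{\rm HS}$ in terms of $\ell$ and $K$.

Conversely, $Q\ge K\|S_w\|_{\rm HS}^2$ and $Q\ge2\ell$. Therefore $V=Q\,M_{r/(1-r)}(1/w)\ge\sqrt{2K\ell}\,\mathcal A$. ∎

The next lemma provides the substitute for a Gaussian effect. It uses a matrix form of the distribution of Bingham (1974). For matrices, $|\cdot|$ denotes the Frobenius norm.

**Lemma 1.** *Let $K\ge2$ and let $G$ be a positive definite $d\times d$ matrix. There is a random $d\times K$ matrix $x$, with law invariant under right multiplication by orthogonal matrices, such that $|x|^2=K\operatorname{tr}G$ and*
$$\mathrm E\exp(-s|x^Ta|^2)\le(1+2s\,a^TGa)^{-K/2}\qquad\text{for all }a\in\mathbb R^d,\ s\ge0.\tag{9}$$

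**Proof.** Assume that $G$ is diagonal, and put $\tau=K\operatorname{tr}G$. For $d=1$ the uniform law on the sphere works, so let $d\ge2$. For a symmetric matrix $B$, let $P_B$ have density proportional to $\exp\{-\operatorname{tr}(x^TBx)\}$ on the sphere $|x|^2=\tau$. We first show that, for all $B$ and $a$,
$$\mathrm E_B|x^Ta|^4\le(1+2/K)\,(\mathrm E_B|x^Ta|^2)^2.\tag{10}$$

By a rotation and the addition of a multiple of $I$, we may take $B$ diagonal with positive entries $B_i$. The directions of the rows of $x$ are then independent and uniform, and are independent of the squared row lengths $z_i$. Consequently $\mathrm E_B|x^Ta|^2=\sum a_i^2\mathrm Ez_i$ and
$$\mathrm E_B|x^Ta|^4=\sum_ia_i^4\,\mathrm Ez_i^2+(1+2/K)\sum_{i\ne j}a_i^2a_j^2\,\mathrm Ez_iz_j .$$

The $z_i$ have the law of independent variables with densities proportional to $z^{K/2-1}e^{-B_iz}$, conditioned to sum to $\tau$. These densities are log-concave because $K\ge2$. Independent variables with log-concave densities are negatively associated given their sum [Joag-Dev and Proschan (1983)]. In particular, $\mathrm Ez_iz_j\le\mathrm Ez_i\,\mathrm Ez_j$ for $i\ne j$.

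Convolution preserves log-concavity, so the density $f$ of $z_i$ is $z^{K/2-1}$ times a log-concave function. Let $f_0$ be the gamma density with shape $K/2$ and the same mean. Then $f/f_0$ is log-concave, and $\{f>f_0\}$ is a bounded interval with endpoints $z_-$ and $z_+$. It follows that
$$\int z^2(f-f_0)\,dz=\int(z-z_-)(z-z_+)(f-f_0)\,dz\le0 .$$
Thus $\mathrm Ez_i^2\le(1+2/K)(\mathrm Ez_i)^2$, and (10) follows.

Next, minimize
$$\log\mathrm E_{0}\exp\Big\{-\sum_iB_i(z_i-KG_{ii})\Big\}$$
over diagonal $B$ of trace zero, where $\mathrm E_0$ refers to the uniform law on the sphere. The point $(KG_{ii})_i$ lies in the relative interior of the simplex that supports $(z_i)_i$. The function therefore tends to infinity with $|B|$, and a minimizer exists. Its first order condition gives $\mathrm E_Bz_i=KG_{ii}$, so that $\mathrm E_B\,xx^T=KG$.

For this $B$, let $F(s)=\mathrm E_B\exp(-s|x^Ta|^2)$. Applying (10) to $B+saa^T$ gives $F''/F\le(1+2/K)(F'/F)^2$. This says that $F^{-2/K}$ is convex. Its tangent at zero is $1+2s\,a^TGa$, which proves (9). ∎

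For $K=1$ we use the first column $x$ of the matrix $X$ given by Lemma 1 with $K=2$. Let $\vartheta$ be an independent uniform angle. By invariance, $x^Ta$ has the law of $|X^Ta|\cos\vartheta$. Since $\mathrm E(1+v\cos^2\vartheta)^{-1}=(1+v)^{-1/2}$, inequality (9) holds with $K=1$. The norm is no longer constant, but diagonalizing $X^TX$ shows that we may write
$$|x|^2=(1+\Omega\cos\vartheta)\operatorname{tr}G,\tag{11}$$
with $\vartheta$ uniform and $\Omega\in[0,1]$ independent of $\vartheta$.

**Proof of Theorem 3.** (i) Let $\phi$ have level $\alpha$ and put $\rho=R(\phi)/V$. We need a lower bound for $\rho$. By Theorem 2(ii), and since $\kappa\ge1$, we may assume that $c(p,K)\le\rho\le2$. Fix $\delta\in(0,1)$. All error terms below are uniform in $C$ and $\phi$ as $\alpha\to0$.

*Step 1: the random effect.* Split $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ contains the finitely many eigenvalues exceeding $\sqrt\ell$. Put $\tau=K\operatorname{tr}\Gamma_1$ and $\ell_2=D(\Gamma_2)$. Since $\psi(y)/y\to1$ as $y\to\infty$,
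$$\tau/2\le(1+o(1))(\ell-\ell_2).\tag{12}$$

Choose $x=(x_1,\dots,x_K)$, with columns in the range of $\Gamma_1$, as follows.

- If $K\ge2$, apply Lemma 1 to $\Gamma_1$.
- If $K=1$ and $p<2$, use the construction leading to (11).
- If $K=1$ and $p=2$, take $x=\sum_{\gamma_i>\sqrt\ell}\pm\sqrt{\gamma_i}\,e_i$ with independent fair signs.

Let $T=|x|^2/\tau$, so that $T=1$ except in the second case. If $\Gamma_1=0$, take $x=0$ and $T=1$. Independently of $x$, draw $y_1,\dots,y_K$ i.i.d. from $N(0,\Gamma_2)$, and set
$$\theta_k(t)=\langle u_t,x_k+y_k\rangle .$$

*Step 2: the effect is large on average.* For $v\in\mathbb R^K$ and a standard normal vector $\xi$,
$$\mathrm Ee^{-s|v+\sigma\xi|^2}=(1+2s\sigma^2)^{-K/2}\exp\{-s|v|^2/(1+2s\sigma^2)\}.$$
For $p<2$, this identity and (9) give $\mathrm Ee^{-s|\theta(t)|^2}\le(1+2sh(t))^{-K/2}$. The Laplace transform of $|\zeta(t)|^2$ is thus at most that of $\chi_K^2/K$. For $r<1$, differentiation in $y$ verifies that
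$$g(y)=c_r\int_0^\infty(e^{-s}-e^{-sy})\,s^{-r-1}\,ds$$
for a constant $c_r>0$. Hence $J=\int g(|\zeta|^2)\,d\mu$ satisfies
$$\mathrm EJ\ge\mathrm Eg(\chi_K^2/K)=g(1/\kappa).\tag{13}$$
For $p=2$, (13) holds because $\mathrm E|\zeta(t)|^2=1$.

We also need to control the upper tail of $J$. Since $S$ commutes with $\Gamma$ and $\|S\|<1$,
$$J\le\int|\zeta|^2d\mu\le Q^{-1}\Big(|x|^2+\sum_k\langle y_k,Sy_k\rangle\Big).$$
Here $|x|^2\le2\tau=O(Q)$. The sum is a nonnegative Gaussian quadratic form with mean at most $Q$, and so has second moment at most $3Q^2$. Thus $\mathrm EJ_+^2=O(1)$.

*Step 3: choosing a scale.* The function $c\mapsto\psi(cy)/c=\int_0^y\psi'(cs)\,ds$ is concave. Its tangent at $c=1$ gives
$$\psi(cy)\le c\,\psi(y)+c(c-1)\{y\psi'(y)-\psi(y)\}.$$
By (5), the term in braces lies in $[0,\psi(y)]$. Summing over the eigenvalues of $\Gamma_2$, we obtain a number $b\in[0,\ell_2/\ell]$ such that $D(c\Gamma_2)\le c\ell_2+c(c-1)b\ell$ for all $c>0$. With (12), this yields
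$$\tfrac c2|x|^2+D(c\Gamma_2)\le(1+o(1))\,\ell\,\{(1-b)T'c+bc^2\},\tag{14}$$
where
$$T'=1+\frac{1-\ell_2/\ell}{1-b}\,(T-1).$$
The fraction lies in $[0,1]$, and we interpret it as zero if $b=1$.

For $z\ge0$, let
$$U_b(z)=\tfrac12\Big\{(1-b)z+\sqrt{(1-b)^2z^2+4b}\Big\}.$$
This solves $U^2=(1-b)zU+b$ and lies between $z$ and $1$. Set
$$U=U_b(T'+\delta)\in[\delta,3],\qquad c=(1-\delta)/U .$$
Then $c\le1/\delta$, and the expression in braces in (14) is at most $1-\delta$.

*Step 4: the scaled effect is missed.* Condition on $x$, use the effect $\sqrt c\,\theta$, and average over $y$. The entries of $W$ are independent. They are $N(\sqrt c\,\langle x_k,e_i\rangle,1)$ when $\gamma_i>\sqrt\ell$, and $N(0,1+c\gamma_i)$ otherwise.

Under this law, the log likelihood ratio against the null has mean equal to the left side of (14). By (6), its variance is
$$c|x|^2+\frac{Kc^2}2\sum_{\gamma_i\le\sqrt\ell}\gamma_i^2=O(\ell^{3/2}).$$
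It therefore exceeds $(1-\delta/2)\ell$ with probability $o(1)$, uniformly in $x$. The average power of $\phi$ is at most
$$\alpha e^{(1-\delta/2)\ell}+o(1)=o(1).$$

By Markov's inequality, $\sqrt c\,\theta$ is missed with probability $1-o(1)$. On that event $cM_p(\theta)^2\le R(\phi)$, which by (7) means that $J\le g(\rho U/(1-\delta))$. The right side is bounded, and $\mathrm EJ_+^2=O(1)$. Taking expectations and using (13) gives
$$g(1/\kappa)\le\mathrm Eg\big(\rho U/(1-\delta)\big)+o(1).$$
Equivalently,
$$\rho\,M_r(U)\ge(1-\delta)/\kappa-o(1).\tag{15}$$

*Step 5: bounding $M_r(U)$.* If $K\ge2$ or $p=2$, then $T'=1$ and $U\le1+\delta$.

Suppose that $K=1$ and $p\le0$. The function $\log U_b$ is concave. Indeed, it is constant for $b=1$, and for $b<1$ its inverse $v\mapsto(e^v-be^{-v})/(1-b)$ is increasing and is convex wherever it is nonnegative. Since $\mathrm ET'=1$,
$$M_r(U)\le\exp\mathrm E\log U\le U_b(1+\delta)\le1+\delta.$$
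In all these cases, the claim follows from (15) on letting $\delta\to0$.

Now suppose that $K=1$ and $0<p<2$. The function $U_b$ is convex and 1-Lipschitz, with $U_b(1)=1$. By (11), $T'-1$ is symmetric, is bounded by one, and has mean absolute value at most $2/\pi$. Bounding $U_b$ by its chords on $[0,1]$ and $[1,2]$ gives
$$M_r(U)\le\mathrm EU\le1+\delta+\frac{U_b(0)+U_b(2)-2}{\pi}\le1+\delta+\frac{\sqrt b-\frac32b+\frac12b^2}{\pi}.\tag{16}$$
The last step uses $\sqrt{1-b+b^2}\le1-b(1-b)/2$. The final numerator is largest at $\sqrt b=(\sqrt3-1)/2$, where it equals $(6\sqrt3-9)/8<0.175$. Since $1+0.175/\pi<1.06$, the uniform bound follows.

Finally, fix $C$. By compactness there are times $t_1,\dots,t_n$ such that $\sum_jC(s,t_j)^2$ is bounded away from zero in $s$. Moreover,
$$\int C(s,t_j)^2w(s)\,ds=\langle u_{t_j},Su_{t_j}\rangle\le C(t_j,t_j).$$
So $\int w$, and hence $\operatorname{tr}S$, is bounded independently of $\alpha$. It follows that $\ell_2\le\frac K2(1+\sqrt\ell)\operatorname{tr}S=o(\ell)$. Thus $b\to0$, and (15) and (16) give the constant $\kappa(p,1)$.

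(ii) Theorem 2(i) gives the upper bound. For the lower bound, take any weight $w'$. Its test is the unweighted test applied to $\sqrt{w'}Z$, whose covariance is represented by the vectors $\sqrt{w'(t)}\,u_t$.

Apply Theorem 1 to this covariance with $p=2$, scaling $w'$ so that the resulting constant weight is one. The value of (1) then equals the corresponding quantity $Q'\in[2\ell,4\ell]$ in (6). Since our original $\Gamma$ is feasible, $Q'\ge K\int w'h$.

By part (i) with $p=2$, the test misses an effect with $m=\int w'|\theta|^2\ge(1-o(1))Q'$. By (8) and Chebyshev's inequality, its critical value exceeds its null mean by at least
$$m-\sqrt{5(2Q'+4m)}\ge(1-o(1))Q'.$$
Now take an effect with $|\theta|^2=(1-\delta)Kh$. It has $M_p(\theta)^2=(1-\delta)V$ and $\int w'|\theta|^2\le(1-\delta)Q'$. By (8), its power tends to zero uniformly in $C$ and $w'$. Letting $\delta\to0$ completes the proof. ∎

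**Proof of Theorem 4.** (i) Use the covariance (4), and scale any weight $w'$ to have integral one. Then $S_{w'}$ has trace one and rank at most $d$, so its largest eigenvalue is at least $1/d$. The critical value is therefore at least $d^{-1}$ times the upper $\alpha$ quantile of $\chi_1^2$, that is, at least $(2\ell/d)(1-o(1))$.

For a constant effect $\theta$,
$$\Lambda_{w'}^{1/2}\le|\theta|+\Big(\int w'|\varepsilon|^2\Big)^{1/2}.$$
The last term is at most $\sqrt{2K}$ with probability at least $1/2$. Hence, for every $p$,
$$R_{\rm wt}\ge(2\ell/d)(1-o(1)).\tag{17}$$

Consider instead the following test. Reject if a coordinate of $Z$ lies outside the span of the $d$ principal components. Otherwise write $Z(t)=W^Tu_t$, and reject if $|W|^2$ exceeds the upper $\alpha$ quantile of $\chi^2_{dK}$. This test has level $\alpha$. Every effect that it misses has the form $\theta(t)=x^Tu_t$ with $|x|^2\le2\ell(1+o(1))$.

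Let $\xi$ be standard normal in $\mathbb R^d$. Its length and direction are independent, so
$$M_r(|x^T\xi|^2)=\frac d{\kappa(p,d)}\,M_p(\theta)^2.\tag{18}$$
If $\sigma_1,\dots,\sigma_K$ are the singular values of $x$, then $|x^T\xi|^2$ has the law of $\sum_k\sigma_k^2\xi_k^2$. The expectation of $g$ at this sum is symmetric and concave in $(\sigma_k^2)_k$. For a given $|x|$, it is largest when they are equal. The left side of (18) is thus at most $|x|^2M_r(\chi_K^2/K)$, and
$$R_{\rm opt}\le\frac{2\ell}d\,\frac{\kappa(p,d)}{\kappa(p,K)}\,(1+o(1)).$$
Together with (17), this proves the bound. Stirling's formula gives $\kappa(p,d)\to1$.

(ii) If $p\le-K$, take $d>-p$ in the preceding argument. Now $M_r(\chi_K^2/K)=0$, so $R_{\rm opt}=0$, while (17) still holds.

If $p>2$, take $C\equiv1$. The test just described misses only a bounded set of constant effects, so $R_{\rm opt}<\infty$. However, there are effects with $M_2(\theta)\to0$ and $M_p(\theta)\to\infty$. Along such a sequence, the power of any time weighted test tends to $\alpha$. Thus $R_{\rm wt}=\infty$.

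(iii) Use the covariance (3). Let $q_\alpha$ be the upper $\alpha$ quantile of $\chi_K^2$, and choose $a>0$ with $\mathrm P(\chi_K^2+a>q_\alpha)<1/2$. As $m\to\infty$, $C$ tends to zero almost everywhere outside $[0,f]^2$. For a constant effect, the unweighted statistic therefore converges in law to
$$(1-f)(K+|\theta|^2)+f|\theta+\xi|^2,\qquad\xi\sim N(0,I_K).$$
Its critical value converges to $(1-f)K+fq_\alpha$. If $f$ is small and $m$ is then taken large, a constant effect with $|\theta|^2=af$ is missed. So $R(1)\ge af$, whatever the value of $p$.

For $1\le p<2$, put $s=p/(2-p)$. In Theorem 2(iii), take $w'=f^{1/s}$ on $[0,f]$ and $w'=1$ elsewhere. Then $M_s(1/w')\le2^{1/s}$, and the square root of the double integral tends to $f^{1+1/s}=f^{2/p}$ as $m\to\infty$. By Theorem 2, $R(w)=O(f^{2/p})$ for large $m$.

For $p<1$, the bound $R(w)=O(f^2)$ follows because $V$ is nondecreasing in $p$. In both cases $R(1)/R(w)$ is unbounded as $f\to0$. ∎
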